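# Control Authority for Collaborative Obstacle Avoidance in Mass-Spring Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mass-spring formation, an agent that cannot avoid an obstacle by its own effort may be pulled clear by other agents. This work determines when such a rescue is always possible and what it costs. We consider a connected formation in $\mathbb R^d$, $d\ge2$, with unsaturated springs and one spherical obstacle per agent, in which only a given set of helpers can apply large inputs. For bounded initial positions, a fixed and sufficiently small clearance, and initial speeds up to $V$, we prove that the input needed in the worst case is either $\Theta(V^{\kappa^*})$ for an integer $\kappa^*$, or infinite. Which case holds, and the value of $\kappa^*$, can be computed in polynomial time for rational parameters. A single helper suffices exactly when at most $d$ agents lie at each graph distance from it. For generic stiffnesses, we express $\kappa^*$ through disjoint paths in the formation graph, find the smallest exponent attainable with a given number of helpers, and show that a square grid of $n$ agents needs $\Theta(\sqrt n)$ helpers.

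## I. Introduction

Control barrier functions are a standard means of adding obstacle avoidance to a nominal controller [1]. When the nominal controller maintains a formation, it also lets agents move one another. Butler, Leung, and Paré [2], building on [3], use this coupling for safety. An agent with insufficient control capability sends requests to its neighbors, and conflicting requests are settled by negotiation. They demonstrate the method on mass-spring formations and report that it fails when the agents or obstacles move too fast.

Such a failure could be due to the barrier functions, the negotiation, or the formation itself. We therefore ask what the formation permits under any controller. *If only some agents have strong actuators, can they keep everyone safe, and how must their strength grow with speed?*

To our knowledge, this question has not been studied. The collaborative conditions in [2]–[4] are sufficient conditions involving the inputs of 1-hop neighbors, and [4] includes a two-agent example in which one agent has no input. Compatibility of several barrier constraints is proved in [5] for square systems with a vector relative degree, whereas we may have many more constraints than inputs. The conflict between opposing constraints on a shared input is noted in [6]. Leader selection has been studied extensively for controllability [7], which turns out to be neither necessary nor sufficient here. The closest general results concern fast steering of linear systems. Without state constraints its cost follows a power law [8], and with state constraints there may be a positive minimal time even for unbounded inputs [9]. We find analogues of both phenomena for nonconvex obstacle constraints, and an exact criterion separating them.

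Our results assume a connected formation in dimension $d\ge2$, unsaturated springs, and one spherical obstacle per agent. The contributions are as follows:

1. We identify sets of agents, called *cages*, that the helpers cannot move quickly without driving one of them into its obstacle. Cages define an exponent $\kappa^*\in\mathbb N\cup\{\infty\}$, computable in polynomial time for rational parameters.
2. For bounded initial positions and a fixed small clearance, we prove that the input required at speed $V$ is $\Theta(V^{\kappa^*})$ if $\kappa^*<\infty$, and that no input suffices otherwise (Theorem 1). This holds for all positive masses, damping constants, and stiffnesses.
3. For generic stiffnesses, and for all stiffnesses on trees, we characterize cages by disjoint paths (Theorem 2). Under the same conditions, $H$ helpers among $n$ agents have $\kappa^*\ge2+2\lceil (n-H)/(dH)\rceil$, which is sharp, and $\kappa^*<\infty$ requires a balanced separator of size at most $(2d+1)H$ (Theorem 3).

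Several ideas come from earlier work. Counting safety requests against the dimension of one agent's input appears in [2, Proposition 3]. Immobilization by positively spanning normals is classical in grasping [10], and the use of disjoint matroid bases to obtain generic independence comes from rigidity theory [11]. The relation between orders of minors, disjoint paths, and matroids is known for structured linear systems [12], [13]. We prove the version needed for symmetric couplings.

### A. Notation

Let $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|u\|_\infty$ for the essential supremum of $\|u(t)\|$. For a matrix $X$, the symbols $X_i$, $X_S$, and $X_{B,A}$ denote a row, a set of rows, and a submatrix.

The *order* $\operatorname{ord}f$ of a real rational function is the degree of its denominator minus that of its numerator, with $\operatorname{ord}0=\infty$. The order of a matrix is the least order of its entries. A matrix is *proper* if its order is nonnegative, and *biproper* if it is proper and has a proper inverse. The positive constants $c,C$ may change from line to line, but never depend on time or on the speed $V$.

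## II. Preliminaries

We use two classical results. The first is the Smith–McMillan form at infinity.

**Lemma 1** ([14]). *Every rational matrix of rank $\varrho$ factors as $\Theta_1\Delta\Theta_2$, where $\Theta_1,\Theta_2$ are biproper and the only nonzero entries of $\Delta$ are $\Delta_{jj}=s^{-\kappa_j}$, with integers $\kappa_1\le\dots\le\kappa_\varrho$. The sum $\kappa_1+\dots+\kappa_j$ is the least order of a $j\times j$ minor.*

We set $\kappa_j=\infty$ for $j>\varrho$.

A subspace $Z\subseteq\mathbb R^S$ defines a matroid on $S$ with rank function $\operatorname{rk}(B)=\dim Z|_B$. A *base* of $Z$ is a set $B\subseteq S$ for which the restriction $Z\to\mathbb R^B$ is bijective. Let $Z[F]$ be the space of vectors in $Z$ that vanish outside $F$, so that $\dim Z[F]=\operatorname{rk}(S)-\operatorname{rk}(S\setminus F)$. Let $Z^d$ be the space of matrices in $\mathbb R^{S\times d}$ whose columns lie in $Z$.

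**Lemma 2** ([15]). *A matroid on $S$ has $d$ pairwise disjoint bases if and only if $|F|\ge d\,(\operatorname{rk}(S)-\operatorname{rk}(S\setminus F))$ for all $F\subseteq S$.*

When the rank is zero, these bases are $d$ copies of the empty set.

## III. Problem Formulation

Consider $n$ agents with positions $p_i\in\mathbb R^d$ on an undirected graph $\mathcal G$ with neighbor sets $\mathcal N_i$. Following [2, Section VII], let

$$
m_i\ddot p_i=-\sum_{j\in\mathcal N_i}k_{ij}\big(\|p_i-p_j\|-R_{ij}\big)\theta_{ij}-b_i\dot p_i+w_i+u_i, \tag{1}
$$

where $\theta_{ij}=(p_i-p_j)/\|p_i-p_j\|$. When $p_i=p_j$, we allow any $\theta_{ij}$ in the closed unit ball, so that trajectories exist for all time [16].

**Assumption III.1.** The graph is connected, $d\ge2$, $m_i,b_i>0$, $k_{ij}=k_{ji}>0$, and $R_{ij}\ge0$. Agent $i$ has one obstacle, a ball with center $o_i$ and radius $r_i>0$. Different agents may have the same obstacle.

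**Assumption III.2.** There is a set $\mathcal H$ of $H\ge1$ *helpers*, and $u_i=0$ for $i\notin\mathcal H$. The signals $w_i$ are measurable and satisfy $\|w_i\|_\infty\le\bar w$ for a fixed $\bar w\ge0$.

The signal $w_i$ collects the constant drive, any disturbance, and the limited safety input of an agent that is not a helper. As in [2], the formation law is part of the drift. Unlike [2], we do not also bound the sum of the formation and safety inputs, since an agent whose total acceleration is bounded cannot be rescued at high speed by anyone. Our lower bounds remain valid under such additional constraints.

A trajectory is *safe* if $\|p_i(t)-o_i\|\ge r_i$ for all $i$ and $t\ge0$. Distances between agents are not constrained. For a clearance $0<\delta\le1$ and a speed $V\ge1$, let $\mathcal X_{\delta,V}$ be the set of states with

$$
\delta\le\|p_i-o_i\|-r_i\le1/\delta,\qquad \|\dot p_i\|\le V,\qquad\forall i\in[n].
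$$

**Definition 1.** The **required authority** $U_\delta(V)$ is the infimum of all $U$ such that every state in $\mathcal X_{\delta,V}$ has a safe trajectory for some $w$ and some $u$ with $\|u\|_\infty\le U$. It is infinite if there is no such $U$.

Our objective is to determine how $U_\delta(V)$ grows. Stacking positions as the rows of $P\in\mathbb R^{n\times d}$, we rewrite (1) as

$$
M\ddot P+D\dot P+LP=Eu+W. \tag{2}
$$

Here $M=\operatorname{diag}(m_i)$, $D=\operatorname{diag}(b_i)$, $L$ is the Laplacian with weights $k_{ij}$, and $E$ has the columns $e_h$, $h\in\mathcal H$. The rows $W_i=w_i+\sum_jk_{ij}R_{ij}\theta_{ij}$ contain all the nonlinearity and are uniformly bounded. Let $Y^u$ be the solution of (2) with $W=0$ and zero initial state. Its transfer matrix is

$$
T(s)=Q(s)^{-1}E,\qquad Q(s)=Ms^2+Ds+L.
$$

Write $Q=Q_0-K$, where $Q_0$ is diagonal and $K=(k_{ij})$ is the weighted adjacency matrix. The series $Q^{-1}=\sum_{l\ge0}(Q_0^{-1}K)^lQ_0^{-1}$, valid for large $s$, gives

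$$
T_{ih}(s)=s^{-2\operatorname{dist}(i,h)-2}\big(\gamma_{ih}+O(1/s)\big),\qquad\gamma_{ih}>0. \tag{3}
$$

Put $\rho_i=2\operatorname{dist}(i,\mathcal H)+2$ and $\varphi_i(t)=\min\{t^{\rho_i},t\}$.

**Lemma 3.** *The following hold for all $t\ge0$.*

*(a) If the initial speeds are at most $V$, with $V\ge1$, then every trajectory satisfies*

$$
\|P(t)-P(0)-Y^u(t)\|\le CVt,\qquad \|P(t)-P(0)-t\dot P(0)-Y^u(t)\|\le CVt^2,
$$

*where $C$ is independent of $u,w$ and uniform over bounded sets of initial positions.*

*(b) For every bounded input, $\|Y^u_i(t)\|\le C\varphi_i(t)\|u\|_\infty$.*

*(c) There is a bounded input $g$, constant near $t=0$, with $\|Y^g_i(t)\|\ge c\varphi_i(t)$ for every $i$.*

*Proof.* Along solutions of $M\ddot y+D\dot y+Ly=0$, the energy $\dot y^\top M\dot y+y^\top Ly$ is nonincreasing and $\mathbf 1^\top(M\dot y+Dy)$ is constant. Since $\mathcal G$ is connected, all solutions are bounded, and so is the state transition matrix. By LaSalle's principle, each solution tends to rest at a multiple of $\mathbf 1$, which is determined by the conserved quantity. In particular, every entry of the impulse response of $T$ tends to $1/\sum_jb_j$.

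The difference $P-Y^u$ is the sum of a free response, whose velocity and acceleration are at most $CV$, and the response to $W$, whose position and velocity are at most $Ct$. This proves (a). Row $i$ of the impulse response is bounded, and is $O(t^{\rho_i-1})$ by (3), which proves (b).

For (c), let $y_i$ be the scalar response of agent $i$ to a unit step at every helper. It is analytic, and both $y_i(t)/t^{\rho_i}$ as $t\to0$ and $y_i(t)/t$ as $t\to\infty$ have positive limits. Thus $y_i$ has finitely many positive zeros. Give every helper the input $(1,\chi(t),0,\dots,0)$, where $\chi$ is continuous with compact support in $(0,\infty)$. At a positive zero $t_*$ of $y_i$, the second coordinate of the response is $\int_0^{t_*}\dot y_i(t_*-t)\chi(t)\,dt$. This is a nonzero linear functional of $\chi$. Choose $\chi$ outside the kernels of these finitely many functionals. Then $\|Y_i^g\|/\varphi_i$ is continuous and positive on $(0,\infty)$, and is bounded away from zero at both ends. ∎

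## IV. Conflicting Safety Needs and Cages

In this section, we describe the motions that the helpers can produce quickly, and the sets of agents for which all such motions can be blocked.

### A. Reaction Spaces

**Definition 2.** For nonempty $S\subseteq[n]$ and $\kappa\in\mathbb N$, the **reaction space** of order $\kappa$ is

$$
Z_S^\kappa=\Big\{\lim_{s\to\infty}s^\kappa T_S(s)a(s):\ a\text{ is a proper vector and the limit exists}\Big\}\subseteq\mathbb R^S.
$$

Informally, this space contains the bounded displacements of $S$ that inputs of size $V^\kappa$ produce in time $1/V$. Agents outside $S$ may move arbitrarily far.

**Lemma 4.** *Let $T_S=\Theta_1\Delta\Theta_2$ as in Lemma 1.*

*(a) We have $Z_S^\kappa\subseteq Z_S^{\kappa+1}$, and $Z_S^\kappa|_{S'}\subseteq Z_{S'}^\kappa$ for $S'\subseteq S$. If $\kappa<\min_{i\in S}\rho_i$, then $Z_S^\kappa=0$.*

*(b) If the agents of $S$ nearest to a helper $h$ are at distance $\ell$, they form the support of a vector in $Z_S^{2\ell+2}$.*

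*(c) The columns $j$ of $\Theta_1(\infty)$ with $\kappa_j\le\kappa$ span $Z_S^\kappa$. This space has dimension at most $H$ and is the same for all $\kappa\ge2n$.*

*(d) There is a proper matrix $N$ with $\ker N(\infty)=Z_S^\kappa$ and $\operatorname{ord}(NT_S)\ge\kappa+1$. If $\kappa\ge2n$, then $NT_S=0$.*

*Proof.* The inclusions in (a) follow by replacing $a$ with $a/s$ and by deleting rows. The last claim of (a) follows from (3), as does (b) with $a=e_h$.

As $a$ ranges over proper vectors, so does $\Theta_2a$. The limit of $s^\kappa T_Sa$ exists exactly when that of $s^\kappa\Delta\Theta_2a$ does. Entry $j$ of the latter limit is arbitrary if $\kappa_j\le\kappa$ and zero otherwise. By Jacobi's formula for minors of an inverse, each minor of $T$ is a polynomial divided by $\det Q$, so a nonzero minor has order at most $2n$. Since $\kappa_1\ge2$, every finite $\kappa_j$ is at most $2n$. This proves (c). For (d), take the rows $j$ of $\Theta_1^{-1}$ with $\kappa_j>\kappa$. ∎

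### B. Cages

**Definition 3.** Fix $\kappa$. A nonempty set $F\subseteq S$ is **free in $S$** if

$$
|F|\le d\,\dim Z_S^\kappa[F].
$$

A nonempty set with no free subset is a **$\kappa$-cage**. The **rescue exponent** $\kappa^*$ is the least $\kappa$ for which there is no $\kappa$-cage, or $\infty$ if there is no such $\kappa$.

In other words, $F$ is free if it has no more constraints than there are independent ways to move it while the rest of $S$ stays still. By Lemma 4, every nonempty set is a $1$-cage, every $(\kappa+1)$-cage is a $\kappa$-cage, and $\kappa^*\in\{2,\dots,2n\}\cup\{\infty\}$.

**Lemma 5.** *With $Z=Z_S^\kappa$, the following are equivalent.*

*(i) The set $S$ is a $\kappa$-cage.*

*(ii) For every $i\in S$, there are $d$ pairwise disjoint bases of $Z$ that avoid $i$.*

*(iii) There are unit vectors $\nu_i\in\mathbb R^d$, $i\in S$, such that $X=0$ is the only $X\in Z^d$ with $\nu_i\cdot X_i\ge0$ for all $i\in S$.*

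*Proof.* Assume (i), fix $i$, and let $S'=S\setminus\{i\}$. Since $\{i\}$ is not free, $\operatorname{rk}(S')=\operatorname{rk}(S)$. For $F\subseteq S'$, the set $F\cup\{i\}$ is not free, so

$$
|F|\ge d\dim Z[F\cup\{i\}]=d\big(\operatorname{rk}(S')-\operatorname{rk}(S'\setminus F)\big).
$$

Lemma 2 on $S'$ gives (ii).

Assume (ii), and consider the functionals $f_j(X)=\nu_j\cdot X_j$ on $Z^d$. Fix $i$, and let $\nu_j$ be the $l$th coordinate vector whenever $j$ lies in the $l$th base. The equations $f_j(X)=0$, $j\ne i$, then force every column of $X$ to vanish on a base, so $X=0$. Thus $\{f_j\}_{j\ne i}$ spans the dual of $Z^d$ for one choice of $\nu$, and hence for all choices outside a proper algebraic set.

Choose nonzero vectors $\nu_j$ for which this holds for every $i$. Each $f_i$ then occurs in a linear relation among the functionals. A generic combination of these relations gives $\sum_j\mu_jf_j=0$ with all $\mu_j\ne0$. Replacing $\nu_j$ by $\pm\nu_j/\|\nu_j\|$, we may take all $\mu_j>0$. If every $f_j(X)\ge0$, then every $f_j(X)=0$, and $X=0$. This proves (iii).

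Finally, suppose that $F$ is free. For any $\nu$, the map $X\mapsto(\nu_i\cdot X_i)_{i\in F}$ from $Z[F]^d$ to $\mathbb R^F$ either has a nontrivial kernel or is bijective. In both cases some $X\ne0$ has a nonnegative image, so (iii) fails. ∎

### C. Finding Cages

There are exponentially many candidate cages, but the next lemma allows a greedy search.

**Lemma 6.** *Let $F$ be an inclusion-minimal free subset of $S$. If $S'\subseteq S$ meets $F$, then $F\cap S'$ is free in $S'$.*

*Proof.* Restriction maps $Z_S^\kappa[F]$ into $Z_{S'}^\kappa[F\cap S']$, with kernel $Z_S^\kappa[F\setminus S']$. By minimality, $F\setminus S'$ is empty or not free, so the kernel has dimension at most $|F\setminus S'|/d$. The image therefore has dimension at least $|F\cap S'|/d$. ∎

**Algorithm 1: FindCage$(\kappa)$**

1. Set $S\leftarrow[n]$.
2. While $S$ has a free subset, choose an inclusion-minimal one $F$ and set $S\leftarrow S\setminus F$.
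3. Return $S$.

**Proposition 1.** *Algorithm 1 returns $\emptyset$ if and only if there is no $\kappa$-cage. For rational $m_i,b_i,k_{ij}$, the exponent $\kappa^*$ is computable in polynomial time.*

*Proof.* A nonempty output is a cage. By Lemma 6, a cage contained in $S$ cannot meet $F$, so every cage is contained in the output.

Only $\kappa\le2n$ needs to be tested. The space $Z_S^\kappa$ is obtained by linear algebra from the coefficients of $1,s^{-1},\dots,s^{-\kappa}$ in $T$. The function $F\mapsto|F|+d\operatorname{rk}(S\setminus F)-d\operatorname{rk}(S)$ is submodular, and its minimum over the nonempty subsets of a given set can be found in polynomial time [17]. We can thus test whether a given set contains a free subset of $S$. Deleting elements for as long as this test succeeds gives a minimal free subset. ∎

## V. The Cost of Rescue

We now show that cages are the only obstruction to rescue and that they determine the required authority.

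### A. Lower Bound

**Proposition 2.** *Suppose that a $\kappa$-cage exists. There are $\delta_0,c>0$ such that, for every $V\ge1$, some state in $\mathcal X_{\delta_0,V}$ has no safe trajectory with $\|u\|_\infty<cV^{\kappa+1}$. If $\kappa\ge2n$, this state has no safe trajectory for any locally integrable $u$.*

*Proof.* Let $S$ be a cage, with $\nu_i$ from Lemma 5(iii) and $N$ from Lemma 4(d). For $X\in\mathbb R^{S\times d}$ and $\sigma\ge0$, define

$$
\Psi(X,\sigma)=\|N(\infty)X\|+\max_{i\in S}(\sigma-\nu_i\cdot X_i)_+ .
$$

If $\Psi(X,\sigma)=0$, then $X=0$ by the choice of $\nu$, and consequently $\sigma=0$. By continuity and homogeneity, there is $\gamma>0$ such that

$$
\Psi(X,\sigma)\ge\gamma(\|X\|+\sigma). \tag{4}
$$

Choose arbitrary unit vectors $\nu_i$ for $i\notin S$. For $0<\varepsilon<1$, consider the initial state

$$
p_i(0)=o_i+(r_i+\varepsilon^2)\nu_i,\qquad\dot p_i(0)=-V\nu_i,
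$$

which lies in $\mathcal X_{\varepsilon^2,V}$. The constants below are independent of $\varepsilon$, $u$, and $w$.

Suppose that a trajectory from this state is safe, and put $X(t)=Y_S^u(t)$. Let $t_1$ be the first time at which $\|X(t)\|+Vt=\varepsilon$, so that $t_1\le\varepsilon/V$. By Lemma 3(a), for $i\in S$,

$$
p_i(t_1)-o_i=r_i\nu_i+x_i,\qquad x_i=X_i(t_1)-Vt_1\nu_i+O(\varepsilon^2).
$$

Safety gives $2r_i\,\nu_i\cdot x_i+\|x_i\|^2\ge0$. Since $\|x_i\|\le C\varepsilon$, we obtain

$$
Vt_1-\nu_i\cdot X_i(t_1)\le C\varepsilon^2. \tag{5}
$$

Next, read the identity $N(\infty)T_S=(N(\infty)-N)T_S+NT_S$ in the time domain. On $[0,1]$, the impulse response of $N(\infty)-N$ is bounded and that of $NT_S$ is $O(t^\kappa)$. Hence

$$
\|N(\infty)X(t_1)\|\le C\varepsilon t_1+C\|u\|_\infty t_1^{\kappa+1}. \tag{6}
$$

Combining (4)–(6) with $\sigma=Vt_1$ yields

$$
\gamma\varepsilon\le C\varepsilon^2+C\|u\|_\infty(\varepsilon/V)^{\kappa+1}.
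$$

Fix $\varepsilon<\gamma/(2C)$ and set $\delta_0=\varepsilon^2$. Then $\|u\|_\infty\ge cV^{\kappa+1}$. If $\kappa\ge2n$, then $NT_S=0$, the term containing $u$ is absent, and we have a contradiction. ∎

### B. Upper Bound

The rescue consists of at most $n+1$ successive pushes. Each push except the last moves some agents away from their obstacles and barely affects those still waiting. The main difficulty is that a later push may have a very large effect on agents that are already clear.

**Proposition 3.** *Suppose that no $\kappa$-cage exists, and let $0<\delta\le1$. There is $C$ such that, for every $V\ge1$ and every state in $\mathcal X_{\delta,V}$, some input with $\|u\|_\infty\le CV^\kappa$ makes every trajectory safe, for every $w$. The input depends only on $V$ and the initial positions. It also works if the obstacles move arbitrarily with speed at most $V$.*

*Proof.* Fix admissible initial positions $\bar P$, and let $q_i=\bar p_i-o_i$.

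**Step 1: The pushes.** Set $S_1=[n]$. If $S_j\ne\emptyset$, then $S_j$ is not a cage. By Lemma 5, there is a nonzero $X^j\in(Z_{S_j}^\kappa)^d$ with $q_i\cdot X_i^j\ge0$ for all $i\in S_j$. Choose a proper $H\times d$ matrix $a^j$ with $s^\kappa T_{S_j}a^j\to X^j$. Let $g^j$ equal the inverse Laplace transform of $a^j(s)/s$ on $[0,1]$ and zero elsewhere, and set

$$
S_{j+1}=\{i\in S_j:X_i^j=0\}.
$$

After $J\le n$ steps, $S_{J+1}=\emptyset$. Let $j(i)$ be the last $j$ with $i\in S_j$. The final push $g^{J+1}$ is the input of Lemma 3(c), extended by zero to negative times.

All responses are analytic on a common interval $[0,t_0]$. Call push $j$ *silent* for $i$ if $Y_i^{g^j}$ vanishes there. Otherwise,

$$
Y_i^{g^j}(t)=t^{\kappa_{ij}}\big(\xi_{ij}+O(t)\big),\qquad\xi_{ij}\ne0,
$$

for a positive integer $\kappa_{ij}$. By construction, a push $j<j(i)$ is silent for $i$ or has $\kappa_{ij}>\kappa$. The push $j=j(i)$ has $\kappa_{ij}=\kappa$ and $\xi_{ij}=X_i^j/\kappa!$.

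**Step 2: General position.** The ray $\{q_i+\sigma\xi_{i,j(i)}:\sigma\ge0\}$ has distance $\|q_i\|\ge r_i+\delta$ from the origin. This distance depends continuously on the direction of the ray. Rotating a push in $\mathbb R^d$ rotates all its responses. Since $d\ge2$, we may apply small generic rotations to the pushes, one after another, so that for every $i$:

- the vectors $\xi_{ij}$ of the non-silent pushes are pairwise linearly independent;
- the ray above has distance greater than $r_i+\delta/2$ from the origin.

**Step 3: Superposition.** For a large constant $\lambda$ and $0<\varepsilon\le\lambda^{-J-1}$, let

$$
u(t)=\varepsilon^{-\kappa}\sum_{j=1}^{J+1}\lambda^jg^j(t-j\varepsilon). \tag{7}
$$

Write $\tau=t/\varepsilon$ and $\eta=\delta/(4J+12)$. We claim that, if $\lambda$ is large enough, then for all such $\varepsilon$,

$$
\|q_i+Y_i^u(t)\|\ge r_i+\eta(1+\tau),\qquad\forall i\in[n],\ \forall t\ge0. \tag{8}
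$$

The constants in this step are independent of $\lambda$ and $\varepsilon$. For $\tau\le J+2$ and large $\lambda$, silent pushes contribute nothing to $Y_i^u$, and each other push contributes

$$
\omega_{ij}\,(\tau-j)_+^{\kappa_{ij}}\big(\xi_{ij}+O(\varepsilon)\big),\qquad\omega_{ij}=\lambda^j\varepsilon^{\kappa_{ij}-\kappa}.
$$

Since $\varepsilon\le\lambda^{-J-1}$, any two weights $\omega_{ij}$ of the same agent differ by a factor of at least $\lambda$. Moreover, $\omega_{ij}\le1/\lambda$ for $j<j(i)$, and $\omega_{i,j(i)}\ge\lambda$.

*Case 1: $\tau\le j(i)+1$.* The pushes after $j(i)$ have not started. Thus $Y_i^u=\sigma(\xi_{i,j(i)}+O(\varepsilon))+O(1/\lambda)$ for some $\sigma\ge0$. By Step 2 and continuity of the distance to a ray, $\|q_i+Y_i^u\|\ge r_i+\delta/4$ for large $\lambda$.

*Case 2: $l\le\tau\le l+1$ for an integer $l$ with $j(i)<l\le J+1$.* Among the non-silent pushes $j<l$, let $j^*$ have the largest weight $\omega$. Then $\omega\ge\lambda$. Since $\tau-j^*\ge1$, this push contributes $\sigma(\xi_{ij^*}+O(\varepsilon))$ with $\sigma\ge\omega$. Push $l$ contributes zero or a multiple of $\xi_{il}+O(\varepsilon)$. Projecting orthogonally to the latter vector shows that the sum of the two contributions has norm at least $c\omega$, however large the multiple is. The other contributions and $q_i$ are $O(\omega/\lambda)$. Hence $\|q_i+Y_i^u\|\ge c\lambda/2\ge r_i+1$ for large $\lambda$.

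*Case 3: $\tau\ge J+2$.* Here $t-(J+1)\varepsilon\ge t/(J+2)$. Applying Lemma 3(c) to the final push and Lemma 3(b) to the others gives

$$
\|Y_i^u(t)\|\ge(c\lambda-C)\lambda^J\varepsilon^{-\kappa}\varphi_i(t).
$$

Since $\{i\}$ is not a cage, Lemma 4(a) gives $\rho_i\le\kappa$. Therefore $\varepsilon^{-\kappa}\varphi_i(t)\ge\min\{\tau^{\rho_i},\tau\}=\tau$, and $\|q_i+Y_i^u\|\ge r_i+\tau$ for large $\lambda$.

These cases prove (8), and we now fix $\lambda$.

**Step 4: The nonlinear system.** Consider a state in $\mathcal X_{\delta,V}$ with $\|P(0)-\bar P\|<\eta$, and obstacles with $\|o_i(t)-o_i\|\le Vt$. By Lemma 3(a), there is $C_1$ such that every trajectory satisfies

$$
\|p_i(t)-o_i(t)-q_i-Y_i^u(t)\|\le\eta+C_1Vt.
$$

Take $\varepsilon=\min\{\lambda^{-J-1},\eta/C_1\}/V$. Then (8) gives safety, and (7) gives $\|u\|_\infty\le CV^\kappa$. Finitely many such neighborhoods of points $\bar P$ cover the compact set of admissible initial positions, so $C$ can be chosen uniformly. ∎

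### C. Main Result

**Theorem 1.** *Let Assumptions III.1 and III.2 hold. There is $\delta_0>0$ such that the following hold for every $0<\delta\le\delta_0$.*

*(a) If $\kappa^*<\infty$, there are $c,C>0$ with*

$$
cV^{\kappa^*}\le U_\delta(V)\le CV^{\kappa^*},\qquad\forall V\ge1.
$$

*(b) If $\kappa^*=\infty$, then $U_\delta(V)=\infty$ for all $V\ge1$.*

*Proof.* The sets $\mathcal X_{\delta,V}$ grow as $\delta$ decreases. For (a), apply Proposition 2 with $\kappa=\kappa^*-1$ and Proposition 3 with $\kappa=\kappa^*$. For (b), apply Proposition 2 with $\kappa=2n$. ∎

The lower bound applies to every barrier function and every negotiation protocol, even with the full cooperation of the other agents. The upper bound needs no cooperation from them. The exponent is independent of $\bar w$, the rest lengths, and the positions and sizes of the obstacles.

**Remark.** Large excursions are unavoidable when $3\le\kappa^*<\infty$. Take $\kappa=\kappa^*-1$ in the proof of Proposition 2. Since $s^2T_{\mathcal H}$ is biproper, $NT_S=\tilde NT_{\mathcal H}$ with $\operatorname{ord}\tilde N\ge\kappa^*-2$. The last term of (6) can therefore be replaced by $Ct_1^{\kappa^*-2}\max_{t\le t_1}\|Y_{\mathcal H}^u(t)\|$. For large $V$, any rescue from that state moves some helper by at least $cV^{\kappa^*-2}$.

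**Corollary 1.1.** *Suppose that there is one helper, and let $\ell$ be the largest graph distance from it. If at most $d$ agents lie at each distance from the helper, then $\kappa^*=2\ell+2$. Otherwise, $\kappa^*=\infty$.*

*Proof.* Let $F$ be the set of agents of $S$ nearest to the helper, at distance $j$. By Lemma 4, $Z_S^\kappa$ is zero for $\kappa<2j+2$, and is otherwise spanned by one vector with support $F$. Thus $S$ is a $\kappa$-cage exactly when $\kappa<2j+2$ or $|F|>d$. ∎

## VI. The Role of the Formation Graph

With several helpers, the exponent can depend on coincidences among the parameters. We now show that it otherwise depends only on $\mathcal G$, $\mathcal H$, and $d$, and derive limits on formation design.

### A. Disjoint Paths

A *linkage into $S$* is a possibly empty family of vertex-disjoint paths, each starting in $\mathcal H$ and ending in $S$. Paths with one vertex are allowed. For $A\subseteq\mathcal H$ and $B\subseteq[n]$ with $|A|=|B|$, let $\ell(A,B)$ be the least number of vertices in a linkage with start set $A$ and end set $B$, or $\infty$ if there is none.

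**Definition 4.** The formation is **regular** if $\operatorname{ord}\det T_{B,A}=2\ell(A,B)$ for all such $A,B$.

**Lemma 7.** *Regularity does not depend on $D$. For given masses, it holds for all stiffnesses outside a proper algebraic set. It always holds if $\mathcal G$ is a tree or $H=1$.*

*Proof.* Jacobi's formula gives $\det T_{B,A}=\pm\det Q_{A^c,B^c}/\det Q$. A nonzero term in the numerator corresponds to a bijection $A^c\to B^c$ that sends each vertex to itself or a neighbor. Following the bijection from the vertices of $B\setminus A$ gives disjoint paths to $A\setminus B$. Reversing them and adding one-vertex paths on $A\cap B$ gives a linkage from $A$ to $B$. The remaining vertices are permuted among themselves.

The degree of the term is twice the number of fixed vertices. Hence $\operatorname{ord}\det T_{B,A}\ge2\ell(A,B)$. When $\ell(A,B)<\infty$, the coefficient of $s^{-2\ell(A,B)}$ is

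$$
\sum_{\Pi}\pm\frac{\prod_{\text{edges }ij\text{ of }\Pi}k_{ij}}{\prod_{\text{vertices }i\text{ of }\Pi}m_i},
$$

summed over the linkages $\Pi$ from $A$ to $B$ with $\ell(A,B)$ vertices. Distinct linkages have distinct edge sets, so this is a nonzero polynomial in the stiffnesses. It does not involve $D$.

The odd-degree vertices of a linkage from $A$ to $B$ are those in exactly one of $A$ and $B$. The symmetric difference of two such edge sets therefore has only even degrees, and in a tree it must be empty. Thus the sum has a single term for trees. The case $H=1$ follows from (3). ∎

Give a linkage the *score* $\sum_\pi(\kappa+\frac12-2|\pi|)$, where the sum is over its paths and $|\pi|$ counts vertices. A linkage into $S$ is *$\kappa$-optimal* if it has the largest score among all linkages into $S$.

**Theorem 2.** *In a regular formation, a nonempty set $S$ is a $\kappa$-cage if and only if, for every $i\in S$, there are $d$ $\kappa$-optimal linkages into $S$ whose end sets are pairwise disjoint and avoid $i$. In particular, $\kappa^*$ depends only on $(\mathcal G,\mathcal H,d)$, and it is even or infinite.*

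As in Lemma 2, the empty linkage may be repeated.

*Proof.* By Lemma 5, the first claim follows if the bases of $Z_S^\kappa$ are exactly the end sets of $\kappa$-optimal linkages. Factor $T_S=\Theta_1\Delta\Theta_2$. For $B\subseteq S$, the Cauchy–Binet formula gives

$$
\det T_{B,A}=\sum_{I\subseteq[\varrho],\,|I|=|B|}\det(\Theta_1)_{B,I}\,\det(\Theta_2)_{I,A}\;s^{-\sum_{j\in I}\kappa_j}.
$$

The function $f(I)=\sum_{j\in I}(\kappa+\frac12-\kappa_j)$ has the unique maximizer $I_0=\{j:\kappa_j\le\kappa\}$. Therefore

$$
(\kappa+\tfrac12)|B|-\operatorname{ord}\det T_{B,A}\le f(I_0).
$$

Equality holds exactly when $|B|=|I_0|$ and both $\Theta_1(\infty)_{B,I_0}$ and $\Theta_2(\infty)_{I_0,A}$ are invertible. By regularity, the left side is the best score of a linkage from $A$ to $B$. A suitable $A$ exists because $\Theta_2(\infty)$ is invertible. By Lemma 4(c), the suitable sets $B$ are precisely the bases of $Z_S^\kappa$.

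Finally, all nonzero minors have even order, so all finite $\kappa_j$ are even. The reaction spaces thus change only at even values of $\kappa$. ∎

### B. How Many Helpers Are Needed

In this subsection, let the formation be regular with $\kappa=\kappa^*<\infty$. Section IV and Theorem 2 are algebraic and remain valid for $D=0$. By Lemma 7 and Theorem 2, we may therefore compute $\kappa^*$ with $D=0$, which makes $T$ an even function of $s$.

Let $\mathcal P$ be the ring of even proper rational functions. Its nonzero ideals are generated by the powers of $s^{-2}$. Let $\Lambda_S$ be the $\mathcal P$-module of row vectors generated by $s^{-\kappa-2}\mathcal P^H$ and the rows $T_i$, $i\in S$. It is finitely generated and torsion-free of rank $H$, so it has a basis of $H$ elements. Consequently,

$$
\dim_{\mathbb R}(s^2\Lambda_S/\Lambda_S)=H. \tag{9}
$$

Let $[n]=S_1\supset\dots\supset S_{J+1}=\emptyset$ now denote the successive sets in Algorithm 1, and put $F_l=S_l\setminus S_{l+1}$.

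**Lemma 8.** *For every $l\le J+1$ and $I\subseteq[n]\setminus S_l$,*

$$
|I|\le d\,\dim_{\mathbb R}(\Lambda_{S_l\cup I}/\Lambda_{S_l}).
$$

*Proof.* Suppose first that $F$ is free in a set $S$, and let $z=\lim s^\kappa T_Sa\in Z_S^\kappa[F]$. The real linear functional $y\mapsto\lim s^\kappa ya$ is well defined on $\Lambda_S$, vanishes on $\Lambda_{S\setminus F}$, and sends $T_i$ to $z_i$. Independent vectors $z$ give independent functionals. Hence

$$
|F|\le d\,\dim_{\mathbb R}(\Lambda_S/\Lambda_{S\setminus F}).
$$

Now put $S'=S_l\cup I$. For each $j<l$, Lemma 6 shows that $F_j\cap I$ is empty or free in $S_j\cap S'$. Apply the preceding inequality to these pairs and sum over $j<l$. ∎

**Theorem 3.** *Let a regular formation have $n$ agents, $H$ helpers, and $\kappa^*<\infty$.*

*(a) The exponent satisfies*

$$
\kappa^*\ge2+2\left\lceil\frac{n-H}{dH}\right\rceil .
$$

*For all $n\ge H\ge1$, equality is attained by some tree and helper set.*

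*(b) There are at most $(2d+1)H$ vertices whose removal from $\mathcal G$ leaves no component with more than $n/2$ vertices.*

*Proof.* (a) Apply Lemma 8 with $l=J+1$ and $I=[n]\setminus\mathcal H$. By (3), $\Lambda_I\subseteq s^{-4}\mathcal P^H$, while $\Lambda_\emptyset=s^{-\kappa-2}\mathcal P^H$. Thus $n-H\le dH(\kappa-2)/2$, and the bound follows because $\kappa$ is even.

For equality, put $\ell=\lceil(n-H)/(dH)\rceil$. Join the helpers by a path, and attach to each helper at most $d$ paths with at most $\ell$ other agents on each. Given a nonempty set $S$, choose a helper $h$ nearest to $S$. The agents of $S$ nearest to $h$ are either $h$ itself or lie on distinct paths attached to $h$. There are at most $d$ of them, so they form a free set at order $2\ell+2$ by Lemma 4(b).

(b) Choose $l$ with $|S_l|\ge n/2>|S_{l+1}|$, and write $S=S_l$. By Lemma 4(c), $|F_l|\le dH$. Let $\varrho\le H$ be the rank of $T_S$, and let $\det T_{B,A}$ be a $\varrho\times\varrho$ minor of $T_S$ of least order. Any row $T_i$ in the row space of $T_S$ satisfies Cramer's formula

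$$
T_i=\sum_{b\in B}\pm\frac{\det T_{(B\setminus\{b\})\cup\{i\},A}}{\det T_{B,A}}\,T_b,\qquad i\notin B. \tag{10}
$$

For $i\in S$, the coefficients lie in $\mathcal P$.

Let $I$ be the set of vertices outside $S$ that have a neighbor in $S\setminus B$. We show that $T_i\in s^2\Lambda_S$ for each $i\in I$. Fix such an $i$ and a neighbor $j\in S\setminus B$. Among the largest nonzero minors of $T_{S\cup\{i\}}$, choose one of least order. All rows of this matrix are proper combinations of the rows in $B\cup\{i\}$. By the Cauchy–Binet formula, we may therefore take the row set $B'$ of this minor inside $B\cup\{i\}$.

If $i\notin B'$, the chosen minor is a minor of $T_S$. If $i\in B'$, regularity gives a linkage with end set $B'$ that has the fewest vertices among all linkages into $S\cup\{i\}$ with $|B'|$ paths. It does not contain $j$, since $j\notin B'$ and we could otherwise shorten a path by stopping at $j$. Extending the path ending at $i$ by the edge $ij$ gives a linkage into $S$ with one more vertex.

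In both cases, $T_{S\cup\{i\}}$ has rank $\varrho$, and all its $\varrho\times\varrho$ minors have order at least $\operatorname{ord}\det T_{B,A}-2$. Formula (10) then gives $T_i\in s^2\Lambda_S$.

It follows from (9) and Lemma 8 that $|I|\le dH$. Remove $I\cup B\cup F_l$, which has at most $(2d+1)H$ vertices. Every remaining vertex lies in $[n]\setminus S$ or in $S_{l+1}$. Each of these sets has at most $n/2$ vertices, and no remaining edge joins them. ∎

**Corollary 3.1.** *For fixed $d\ge2$ and generic stiffnesses, the least number of helpers giving $\kappa^*<\infty$ on a square grid with $n$ vertices is $\Theta(\sqrt n)$.*

*Proof.* Removing $x<\sqrt n$ vertices leaves at least $\sqrt n-x$ rows and as many columns intact. Their union is connected and has at least $n-x^2$ vertices. Theorem 3(b) therefore gives $(2d+1)H\ge\sqrt{n/2}$.

Conversely, take the first column as helpers. Given a nonempty set $S$, choose $i\in S$ in the first column that meets $S$. This agent is the unique member of $S$ nearest to the helper in its row, so $\{i\}$ is free at order $2\sqrt n$ by Lemma 4(b). ∎

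## VII. Example Formations

We first apply the results to formations of the sizes simulated in [2].

### A. Tree Network

Consider the complete binary tree with seven agents in the plane. With the root as the only helper, the distance layers have sizes $1,2,4$. By Corollary 1.1, no amount of control authority suffices. With a leaf as the only helper, the sizes are $1,1,2,1,2$, and the required authority is $\Theta(V^{10})$. Thus a peripheral helper can succeed where the central one fails.

### B. Fully Connected Network

Let $\mathcal G$ be complete and $H<n$. A set containing a helper is not a cage for $\kappa\ge2$, by Lemma 4(b). Every other nonempty set $S$ is a cage for $\kappa<4$. It remains to consider these sets for $\kappa\ge4$.

If all agents and springs are identical, the rows of $T_S$ coincide. Then $Z_S^\kappa$ is spanned by $\mathbf 1$, and $S$ is a cage exactly when $|S|>d$. In a regular formation, the optimal linkages are the matchings of size $\min\{H,|S|\}$ between $\mathcal H$ and $S$. By Theorem 2, $S$ is then a cage exactly when $|S|>dH$.

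Hence $\kappa^*=4$ when $n-H\le d$ in the identical case, and when $n-H\le dH$ in the regular case. Otherwise $\kappa^*=\infty$. For eight agents in the plane, identical springs require six helpers, while an arbitrarily small generic change of the stiffnesses reduces this number to three. The constants in Theorem 1 depend on that change.

### C. Help From Many Hops Away

Let agents $1,\dots,q$ form a path, with $q>d$. Add one helper adjacent to all of them and a second helper adjacent only to agent 1, and assume regularity. As before, only sets without helpers can be cages for $\kappa\ge2$. Let $S\subseteq[q]$ have least element $i$.

If $\kappa\ge2i+2$, every optimal linkage has $i$ in its end set, so $S$ is not a cage. If $4\le\kappa<2i+2$, the optimal linkages are the single edges from the first helper to $S$, so $S$ is a cage exactly when $|S|>d$. Therefore $\kappa^*=2(q-d)+2$. Although every agent on the path is adjacent to a helper, the exponent grows linearly with the size of the formation.

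### D. Comparison With Controllability

Take a planar star with equal masses and damping constants, whose center is the only helper. With three leaves of distinct stiffnesses, no eigenvector of $L$ vanishes at the center, so the linear part of (2) is controllable. Nevertheless, $\kappa^*=\infty$. With two identical leaves, the linear part is uncontrollable, but $\kappa^*=4$.

## VIII. Conclusion

For unsaturated mass-spring formations with one spherical obstacle per agent, we have determined when a set of helpers can always rescue the other agents, and the exact power of the speed with which the required input grows. For generic stiffnesses, both answers are given by disjoint paths in the formation graph.

The rescuing input is planned centrally, and the constants in the bounds depend on the formation and the clearance. It remains open whether a distributed safety filter can attain the same exponent, and how the criterion changes with fields of several obstacles or with separation constraints between agents.
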